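# THE EXACT ERROR RATE OF OFFLINE CLUSTERING OF GAUSSIAN ARMA PROCESSES BY THE AUTOREGRESSIVE METRIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamyan's algorithm clusters ARMA processes by fitting each sample with BIC and comparing the first $\tau_n$ coefficients of the fitted AR($\infty$) expansions. We find the logarithmic asymptotics of its error probability when the conditional quasi-likelihood is maximized over the closure of the invertible class. The data are a fixed number of independent Gaussian samples of length $n$, at least two in each cluster. Let $r$ be the largest number of spare pole–zero pairs that the order bounds leave to a true process. If $r\ge1$, $\tau_n\to\infty$ and $\tau_n=o(n/\log n)$, the error probability is $\exp\{-(\Lambda+o(1))\,n\,\tau_n^{-1+1/(2r)}\}$ with an explicit $\Lambda$. For $r\geq1$, no $\ell^2$-consistent estimator of the AR($\infty$) coefficients makes the error of the algorithm exponentially small, whereas a sufficiently large fixed truncation lag does.

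**MSC2020 numbers:** 62M10; 62H30; 60F10.

**Keywords:** consistent clustering; ARMA processes; Piccolo distance; large deviations.

## 1. Introduction

Model-based clustering of time series fits a model to each series and then groups the fitted models. For ARMA models a standard dissimilarity is the metric of Piccolo [13], the $\ell^2$ distance between AR($\infty$) coefficients. The limit law of its estimate was studied in [7].

In [10], farthest-point clustering was shown to be consistent for stationary ergodic processes. In [1], Adamyan combined this procedure with BIC-penalized quasi-likelihood estimation [3] and the Piccolo distance truncated at a lag $\tau_n\to\infty$. He proved weak consistency when the number of clusters and bounds on the orders are known. His bound on the probability of success gives no rate in the length $n$ of the series.

One might expect the error to decay exponentially. Large deviations at speed $n$ are known for estimators of a Gaussian AR(1) coefficient [5], including the unit-root case [4], and for autoregressive order tests [6]. An overfitted ARMA model, however, is not identifiable, because a pole and a zero may cancel [8], [9]. A nearly cancelling pair close to the unit circle barely changes the law of the process, but it can move the process far in the Piccolo metric.

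In this paper we compute the cost of this effect. Under the assumptions of Section 2, if there are $r\ge1$ spare pairs and $1\ll\tau_n\ll n/\log n$, then
$$\log P(\text{error})\sim-\frac r4\left(\frac{(r-1)!\sqrt{2r-1}\;\delta}{M}\right)^{1/r}\frac{n}{\tau_n^{\,1-1/(2r)}} .$$
Here $\delta$ is the least distance between clusters and $M$ is the gain of a true filter at frequency $0$ or $\pi$ (Theorem 3.1). We know of no earlier determination of the speed or the constant. Theorem 3.2 shows that no consistent estimator of the whole coefficient sequence restores an exponential rate, while keeping $\tau$ fixed does.

The lower bounds use Bahadur's change of measure [2]. In curved families such bounds are in general not attained [11]. Moreover, the last observations of a series can change the large deviations of least squares [5]. The main work is therefore the matching upper bound. It rests on an exponential inequality that retains the terminal term (Lemma 3.1) and a determinant inequality that contains the same term (Lemma 3.3).

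## 2. Problem setup

For a power series $F=\sum F_jz^j$, let $\|F\|_1$ and $\|F\|_2$ be the $\ell^1$ and $\ell^2$ norms of its coefficients, and put $\|F\|_\tau^2=\sum_{j\le\tau}|F_j|^2$. For $x\in\mathbb R^n$, define $Fx\in\mathbb R^n$ by $(Fx)_t=\sum_{j<t}F_jx_{t-j}$. The Euclidean norm is $|\cdot|$, and $\mu$ is normalized arc length on the unit circle. The constants $C>0$ and $\rho\in(0,1)$ do not depend on $n$.

We observe $N$ independent samples $\mathbf x_1,\dots,\mathbf x_N$ of length $n$, with $N$ fixed. The ground truth $\mathcal G=\{\mathcal G_1,\dots,\mathcal G_\kappa\}$ is a partition of the indices with $\kappa\ge2$ known and all $|\mathcal G_k|\ge2$. For $i\in\mathcal G_k$, the sample comes from a stationary, causal, invertible Gaussian ARMA process
$$\phi^{(k)}(B)X_t=\theta^{(k)}(B)\eta_t .$$
The two polynomials are coprime, equal $1$ at the origin, and have degrees $p_k\le p_{\max}$ and $q_k\le q_{\max}$. The filters $\pi^{(k)}=\phi^{(k)}/\theta^{(k)}$ are distinct, and the Piccolo distance is $\|\pi^{(k)}-\pi^{(l)}\|_2$. Put $d=p_{\max}+q_{\max}$.

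**Definition 2.1 (Redundancy).** *The redundancy of cluster $k$ is $r_k=\min(p_{\max}-p_k,\;q_{\max}-q_k)$. We set*
$$r=\max_k r_k,\qquad M=\max_{k:\,r_k=r}\ \max_{\zeta=\pm1}|\pi^{(k)}(\zeta)|,\qquad \delta=\min_{k\ne l}\|\pi^{(k)}-\pi^{(l)}\|_2 .$$

**Definition 2.2 (The fit).** *A ratio $\phi/\theta$ of real polynomials is admissible if $\phi(0)=\theta(0)=1$, $\deg\phi\le p_{\max}$, $\deg\theta\le q_{\max}$, and $\theta$ has no zeros in $|z|<1$. The fit $\hat\pi=\hat\phi/\hat\theta$ to a sample $x$ is any measurable minimizer, over admissible ratios, of*
$$n\log|(\phi/\theta)x|^2+(\deg\phi+\deg\theta)\log n. \tag{2.1}$$

This is the BIC criterion of [1], [3], with zero initial values and the innovation variance profiled out. The parameter set is the closure of the invertible class: no root margin is imposed on $\theta$, and $\phi$ is free. A minimizer exists when $x_1\ne0$ and $n>d$. The fit is scale invariant, so we take unit innovation variances.

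**Algorithm 1** ([1]).

1. Compute the fits $\hat\pi_i$ and the distances $\|\hat\pi_i-\hat\pi_j\|_\tau$, where $\tau=\tau_n$.
2. Take sample $1$ as a centre. Add a sample farthest from the current centres, until there are $\kappa$ centres.
3. Put each remaining sample in the cluster of the nearest centre.

The pseudocode of [1] uses the nearest already assigned sample in step 3. Our proofs cover both versions. We write $P_{\rm err}$ for the probability that the output differs from $\mathcal G$.

For $r\geq1$ we use the notation
$$\varepsilon=\tau^{-1+1/(2r)},\qquad \gamma_r=(r-1)!\sqrt{2r-1}.$$
As $\tau\to\infty$,
$$(\varepsilon\tau)^{2r}=\tau,\qquad \|z^j/(1-z)^j\|_\tau\sim\tau^{j-1/2}/\gamma_j\quad(j\ge1). \tag{2.2}$$

## 3. Main results

### 3.1. Large deviations of the estimated autoregressive metric

Let $x$ be one of the samples. Denote its filter by $\pi_0=\phi_0/\theta_0$, its orders by $(p_0,q_0)$ and its redundancy by $r_0$. Put $M_0=\max|\pi_0(\pm1)|$.

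**Proposition 3.1.** *Let $r\ge1$, $\tau\to\infty$, $\tau\le n$ and $D>0$. Put $\Lambda_0(D)=\frac r4(\gamma_rD/M_0)^{1/r}$ if $r_0=r$, and $\Lambda_0(D)=\infty$ otherwise. Then*
$$\limsup_{n\to\infty}\frac1{n\varepsilon}\log P(\|\hat\pi-\pi_0\|_\tau\ge D)\le-\Lambda_0(D).$$
*If also $\tau=o(n/\log n)$, the limit exists and equals $-\Lambda_0(D)$.*

We prepare the proof with three lemmas. Put
$$e=\pi_0x,\qquad \hat H=\hat\pi/\pi_0,\qquad y=\hat\pi x=\hat He .$$
The vector $e$ is the sum of $(\eta_1,\dots,\eta_n)$ and an independent, exponentially decaying Gaussian transient. Thus
$$e\sim N(0,I+R),\qquad R\ge0,\qquad R_{tt}\le C\rho^t. \tag{3.1}$$

Let $\mathcal P$ be the set of triples $(a,c,u)$ of real polynomials of degree at most $d$ such that $a(0)=c(0)=1$, $\|a\|_2,\|u\|_2\le n$, and $c$ has no zeros in $|z|<1$. For such $c$ we have $\|c\|_1\le2^d$ and $|c^{-1}e|\le n^d|e|$.

For $H=a/c$ define $J(H)=\int\log\frac{1+|H|^2}2\,d\mu$. Since $(1+|H|^2)/2=|H|\cosh\log|H|$, Jensen's formula gives
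$$J(H)\ge\frac13\int\min\big(\log^2|H|,\ \big|\log|H|\big|\big)\,d\mu+\sum_i\log\frac1{|z_i|}, \tag{3.2}$$
where $z_i$ are the zeros of $a$ in $|z|<1$.

Put $m=\lceil\log(1/\varepsilon)\rceil$ and $L=n-m$. Writing $H=a/c$ and $U=u/c$, define
$$W=\sup_{\mathcal P}\Big\{\sum_{t>m}\big[e_t^2-(He)_t^2-(Ue)_t^2\big]+2\sqrt L\,(Ue)_n\Big\}.$$
Let $e'$ be $e$ with its first $m$ coordinates replaced by zero. Let $\Omega_K$ be the event that

- (i) $\sum_{t\le m}e_t^2\le Kn\varepsilon$ and $\max_te_t^2\le Kn\varepsilon$;
- (ii) $\big|\sum_{t\le n-j}e_te_{t+j}-n\mathbf 1_{j=0}\big|\le Kn\sqrt\varepsilon$ for $0\le j\le m$;
- (iii) $e'^{T}Re'\le K\rho^mn\varepsilon$.

On $\Omega_K$, uniformly over polynomials $u$ of degree at most $d$,
$$|y|^2\le|e|^2+C\log n,\qquad |ue|^2=(1+o(1))\,n\|u\|_2^2. \tag{3.3}$$
The first relation compares (2.1) at $\hat\pi$ and at $\pi_0$. The second follows from (i) and (ii).

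We have $\hat H=a/c$ with $a=\hat\phi\theta_0$ and $c=\hat\theta\phi_0$. Since $ae=cy$, (3.3) shows that $a$, and hence $\hat\phi$, is bounded on $\Omega_K$.

**Lemma 3.1.** *Let $\varepsilon\to0$ be any sequence with $n\varepsilon/\log n\to\infty$. Let $\pi_0$ be admissible, possibly depending on $n$, with $\phi_0\neq0$ in $|z|<1$. Assume (3.1), and fix $\lambda>0$.*

*(a) For every $K$, $\ P(\Omega_K,\ W\ge2\lambda n\varepsilon)\le\exp\{-(\lambda-o(1))n\varepsilon\}$.*

*(b) There are $K,K'$ such that, for large $n$, with probability at least $1-\exp(-\lambda n\varepsilon)$,*
$$\Omega_K\text{ holds},\qquad x_1\ne0,\qquad J(\hat H)\le K'\varepsilon,\qquad W\le K'n\varepsilon. \tag{3.4}$$

We call a sample satisfying (3.4) *regular*.

*Proof.* The covariance of $e$ is bounded, so the Hanson–Wright inequality [14] gives
$$P(|e^TAe-Ee^TAe|>s)\le2\exp\{-C^{-1}\min(s^2/\|A\|_F^2,\ s/\|A\|)\}.$$
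Hence $P(\Omega_K^c)\le\exp(-2\lambda n\varepsilon)$ for large $K$. For (iii) we use that the matrix of the form is nonnegative with trace $O(\rho^m)$.

*Removing the transient.* The matrix $R'=I-(I+R)^{-1}$ satisfies $0\le R'\le R$ and $R'\le\sigma I$ for a fixed $\sigma<1$. By (i) and (iii), on $\Omega_K$,
$$e^TR'e\le\sigma\sum_{t\le m}e_t^2+o(n\varepsilon).$$
So on $\Omega_K$ the density of $e$ is at most $\exp(o(n\varepsilon))$ times that of independent centred normals, with variance $(1-\sigma)^{-1}$ for $t\le m$ and variance $1$ for $t>m$. We work under this product law.

Fix $(a,c,u)\in\mathcal P$ and put $w=c^{-1}e$. The vector $(w_{m-d+1},\dots,w_n)$ has density at most
$$(2\pi)^{-(L+d)/2}\exp\Big\{-\frac12\sum_{t>m}(cw)_t^2\Big\}. \tag{3.5}$$
With $\nu=n^{-2d-2}$ we have $\nu|w|^2\le1$ on $\Omega_K$. Renumber these variables as $w_{1-d},\dots,w_L$.

*Proof of (a).* Consider the quadratic forms
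$$B_j(w)=\sum_{t=1}^j\big[(aw)_t^2+(uw)_t^2\big]+\nu\sum_{t=1-d}^jw_t^2 .$$
Let $D_j=\det B_j$ and $s_j=\max_w (uw)_j^2/B_j(w)$. The form $B_{j+1}$ dominates a shifted copy of $B_j$, so $s_j$ is nonincreasing.

The form $B_j-(uw)_j^2$ has determinant $D_j(1-s_j)$. It dominates $B_{j-1}+(aw)_j^2$, whose determinant is $D_{j-1}$ because $a(0)=1$. Therefore $D_j\ge D_{j-1}\exp(s_j)$, and $D_L\ge\nu^d\exp(Ls_L)$.

Let $W_{a,c,u}$ be the expression in braces in the definition of $W$. By (3.5) and Gaussian integration,
$$E\big[\mathbf 1_{\Omega_K}\exp(W_{a,c,u}/2)\big]\le2D_L^{-1/2}\exp(Ls_L/2)\le2\nu^{-d/2}.$$
On $\Omega_K$, the expression $W_{a,c,u}$ is Lipschitz on $\mathcal P$ with constant $n^C$. Markov's inequality and a union bound over a net of polynomial size prove (a).

*Proof of (b).* By (3.3) and (i), $H=\hat H$ satisfies
$$\sum_{t>m}\big[(He)_t^2-e_t^2\big]\le(K+1)n\varepsilon .$$
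For fixed $H=a/c$, Markov's inequality with exponent $1/4$ bounds the probability of this event, intersected with $\Omega_K$, by $2\exp\{(K+1)n\varepsilon/4\}(\det B)^{-1/2}$. Here
$$B(w)=\frac12\sum_{t=1}^L\big[(aw)_t^2+(cw)_t^2\big]+\nu\sum_{t=1-d}^Lw_t^2 .$$
Adding at most $4d$ squares turns $B$ into the Toeplitz form with symbol $g=(|a|^2+|c|^2)/2+\nu$. Since $B\ge\nu I$, this multiplies the determinant by at most $n^C$.

A Toeplitz determinant of order $\ell$ is at least $\exp(\ell\int\log g\,d\mu)$, by Szegő's inequality. Also $\int\log g\,d\mu\ge J(H)$, because $\int\log|c|\,d\mu=0$. The quantity $\int\log g\,d\mu$ is again $n^C$-Lipschitz, so a polynomial net gives
$$P(\Omega_K,\ J(\hat H)>K'\varepsilon)\le\exp\big\{\big(\tfrac{K+1}4-\tfrac{K'}2+o(1)\big)n\varepsilon\big\}.$$
Take $K'$ large and use (a). ∎

The next lemma shows that a filter with small $J$ can be far from $\pi_0$ only if all $r$ spare pairs gather at $1$ or at $-1$. Write $S(F)$ for the mean of $|F|^2$ on the circle $|z|=1-1/\tau$. Then $\|F\|_\tau^2\le16S(F)$ for $\tau\geq2$.

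**Lemma 3.2.** *Let $\pi=\phi/\theta$ be a sequence of admissible ratios with $\phi$ bounded and $J(\pi/\pi_0)\to0$.*

*(a) Then $\pi\to\pi_0$ coefficientwise. If $r_0=0$, the convergence holds in $\ell^2$.*

*(b) Suppose that $r\ge1$, $\tau\to\infty$, $J(\pi/\pi_0)=O(\varepsilon)$ and $\liminf\|\pi-\pi_0\|_\tau>0$. Then $r_0=r$. Along a subsequence, and after replacing $z$ by $-z$ if necessary, the following hold.*

*We have $\deg\phi\ge p_0+r$ and $\deg\theta\ge q_0+r$. There are real factors $\phi_1\mid\phi$ and $\theta_1\mid\theta$ of degree $r$ with*
$$\theta_1=\prod_{j=1}^r(1-\omega_jz),\qquad \phi_1=\sum_{j=0}^r\alpha_jz^j(1-z)^{r-j}, \tag{3.6}$$
*where $\omega_j=1+O(1/\tau)$, $\alpha_0=1$ and $\alpha_j=O(\varepsilon^j)$. Write $\pi/\pi_0=H_1H_2$ with $H_1=\phi_1/\theta_1$. Then the $j$-th coefficient of $H_2-1$ is $O(\sqrt\varepsilon\rho^j)$, and*
$$\|\pi-\pi_0\|_\tau\le\frac{|\pi_0(1)|\,|\phi_1(1)|}{\gamma_r\,\varepsilon^r}+o(1). \tag{3.7}$$

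*Proof.* (a) Pass to a subsequence with $\phi\to\phi_\infty$ and $\theta\to\theta_\infty$. By (3.2), Fatou's lemma and Hurwitz's theorem, $\phi_\infty\theta_0$ and $\theta_\infty\phi_0$ have equal modulus on the unit circle and no zeros inside it. Both equal $1$ at the origin, so they coincide. By coprimality,
$$\phi_\infty=\phi_0g,\qquad\theta_\infty=\theta_0g,\qquad\deg g\le r_0 .$$
This gives coefficientwise convergence. If $g$ has no zeros on the unit circle, the convergence is uniform on a disc of radius greater than $1$. This proves (a).

(b) By the last remark, $g$ has $s\geq1$ zeros on the unit circle. Let $\phi_1$ and $\theta_1=\prod_{j\le s}(1-\omega_jz)$ be the factors of degree $s$, with constant term $1$, whose zeros tend to these zeros. Then $H_2\to1$ uniformly on a disc of radius greater than $1$. Also $H_1\to1$ locally uniformly away from the zeros of $g$.

*A pointwise bound.* By (3.2), $|H_1|\le3$ on the unit circle outside a set of measure $O(\varepsilon)$. Fix $z_0$ on the circle. On at least half of an arc of length $C\varepsilon$ around $z_0$ we therefore have
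$$|\phi_1|\le3|\theta_1|\le C\prod_j(|1-\omega_jz_0|+\varepsilon).$$
Lagrange interpolation at $s+1$ well-separated points of this half gives the same bound at $z_0$. For $|\omega z|\le1$, the quantity $|1-\omega z|+\varepsilon$ is comparable to $|1-(1-\varepsilon)\omega z|$. The maximum principle now gives
$$|\phi_1(z)|\le C\prod_j(|1-\omega_jz|+\varepsilon),\qquad|z|\le1. \tag{3.8}$$

*Location of the poles.* By (3.8),
$$|H_1|\le C\sum_{T\subset\{1,\dots,s\}}\varepsilon^{|T|}\prod_{j\in T}|1-\omega_jz|^{-1}.$$
By Hölder's inequality, $S\big(\prod_{j\in T}(1-\omega_jz)^{-1}\big)\le C\tau^{2|T|-1}$ for $T\neq\emptyset$. By (2.2), the terms with $0<|T|<r$ tend to zero in mean square on $|z|=1-1/\tau$.

If all terms with $T\ne\emptyset$ did so, dominated convergence would give $S(H_1-1)\to0$, and hence $\|\pi-\pi_0\|_\tau\to0$. Therefore $s=r_0=r$, which gives the claim on degrees. Moreover $S(1/\theta_1)\ge\tau^{2r-1}/C$ along a subsequence.

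If $r=1$, the bound $S(1/\theta_1)\le(1-\omega_1^2)^{-1}$ yields $1-|\omega_1|=O(1/\tau)$. If $r\ge2$, let $\Delta$ be the largest of the numbers $1-|\omega_i|$ and $|\omega_i-\omega_j|$. At each point of $|z|=1-1/\tau$, some factor of $\theta_1$ has modulus at least $\Delta/4$. So $S(1/\theta_1)\le C\tau^{2r-3}\Delta^{-2}$, and $\Delta=O(1/\tau)$.

The set $\{\omega_j\}$ is closed under conjugation. Hence all $\omega_j$ lie within $O(1/\tau)$ of $1$, or all lie within $O(1/\tau)$ of $-1$. We may assume the former.

By (3.8), $\phi_1=O(\varepsilon^r)$ on the disc $|z-1+\varepsilon|\le\varepsilon$. So its $l$-th Taylor coefficient at $1$ is $O(\varepsilon^{r-l})$. Multiplying $(1-z)^l$ by $(z+(1-z))^{r-l}$ gives (3.6).

*The norm.* Similarly $\theta_1=\sum\beta_jz^j(1-z)^{r-j}$ with $\beta_0=1$ and $\beta_j=O(\tau^{-j})$. Thus
$$H_1-1=\frac{(1-z)^r}{\theta_1}\sum_{j=1}^r(\alpha_j-\beta_j)\Big(\frac z{1-z}\Big)^j. \tag{3.9}$$
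The coefficients of $(1-z)^r/\theta_1$ up to lag $\tau$ have bounded $\ell^1$ norm. By (2.2), the terms with $j<r$ and the term containing $\beta_r$ are $o(1)$ in $\|\cdot\|_\tau$. Likewise $\varepsilon^r\|(1-z)/\theta_1\|_\tau\to0$.

We have $\alpha_r=\phi_1(1)$, and $\pi_0H_2=\pi_0(1)H_2(1)+(1-z)F$ with $\|F\|_1$ bounded. It follows that
$$\big\|\pi-\pi_0-\pi_0(1)\phi_1(1)\,z^r/\theta_1\big\|_\tau\to0. \tag{3.10}$$
The coefficients of $1/\theta_1$ are dominated by those of $(1-z)^{-r}$. So (2.2) gives (3.7).

*The factor $H_2$.* Write $H_2=a_2/c_2$ with $a_2=\theta_0\phi/\phi_1$ and $c_2=\phi_0\theta/\theta_1$. Both converge to one polynomial with no zeros in $|z|\le1$.

On the half circle $\operatorname{Re}z\le0$ we have $H_1=1+O(\varepsilon)$. By (3.2), $|a_2|^2-|c_2|^2$ has $L^2$ norm $O(\sqrt\varepsilon)$ there. It is a trigonometric polynomial of bounded degree, so it is $O(\sqrt\varepsilon)$ on the whole circle, and so is $\log|H_2|$. Since $\log H_2(0)=0$, we get $\|\log H_2\|_2=O(\sqrt\varepsilon)$, and hence $\|a_2-c_2\|_2=O(\sqrt\varepsilon)$. Cauchy's estimates finish the proof. ∎

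Replacing $z$ by $-z$ corresponds to replacing $x_t$ by $(-1)^tx_t$. This preserves all our assumptions, as well as $J$ and $W$.

**Lemma 3.3.** *Let $\tau\le n$. Consider a sequence of regular samples whose fits have the form described in Lemma 3.2(b). Along a subsequence,*
$$W\ge\frac r2\,n\,|\phi_1(1)|^{1/r}-o(n\varepsilon).$$

*Proof.* Put $v=H_2e$, so that $|v|^2\sim n$ and $y=H_1v$. The nonconstant coefficients of $\phi_1$ can be varied freely in (2.1). Hence $y$ is the residual of the orthogonal projection of $v$ on the span of $(z^j/\theta_1)v$, $1\le j\le r$. This span has dimension $r$ because $v_1\ne0$.

Orthonormalize these regressors, and let $Z(t)\in\mathbb R^r$ be their values at time $t$, for $1\le t\le n+1$. Then
$$Z(1)=0,\qquad Z(t+1)=AZ(t)+\frac{b\,v_t}{|v|},\qquad\sum_{t\le n}Z(t)Z(t)^T=I,$$
for some $b\in\mathbb R^r$ and a matrix $A$ with $\det(I-zA)=\theta_1(z)$. Put
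$$f=|v|^{-1}\sum_{t\le n}Z(t)v_t,\qquad\xi=Z(n+1).$$
Then $y_t=v_t-|v|f^TZ(t)$, that is, $H_1=1-zf^T(I-zA)^{-1}b$. Consequently
$$|v|^2-|y|^2=|v|^2|f|^2,\qquad\phi_1(z)=\det\big(I-z(A+bf^T)\big). \tag{3.11}$$

*Step 1: the terminal term.* Let $Y_t=\sqrt L\,\xi^TZ(t+1)/(1+|\xi|^2)$ for $1\le t\le n$. Then
$$|Y|^2=\sqrt L\,Y_n=\frac{L|\xi|^2}{1+|\xi|^2}.$$
Also $Y=(u/c)e$ with $c=\hat\theta\phi_0$ and $\deg u\le d$. Since $ue=cY$, (3.3) shows that $u$ is bounded. So $H=\hat H$ and $U=u/c$ are allowed in the definition of $W$.

By (3.9), the first $m$ coefficients of $\hat H-1$ have $\ell^1$ norm $O(m\varepsilon+\sqrt\varepsilon)=o(1)$. By (i), $\sum_{t\le m}(e_t^2-y_t^2)=o(n\varepsilon)$. Therefore
$$W\ge|e|^2-|y|^2+\frac{L|\xi|^2}{1+|\xi|^2}-o(n\varepsilon). \tag{3.12}$$
With (3.3) and (3.4), this gives $|\xi|^2=O(\varepsilon)$ and $|e|^2-|y|^2=O(n\varepsilon)$.

*Step 2: we show that $|v|^2\le|e|^2+o(n\varepsilon)$.* Put $h=(H_1-1)e$ and $\Delta=H_2-1$. The ratio $\pi_0H_1$ is admissible and its degrees do not exceed those of the fit. Hence $|H_2(e+h)|\le|e+h|$. Expanding the squares,
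$$|v|^2-|e|^2\le-2\langle\Delta h,e\rangle-2\langle h,\Delta e\rangle+O\big(\varepsilon\sqrt n\,|h|+\sqrt\varepsilon\,|h|^2\big). \tag{3.13}$$
Since $H_2h=y-v$, we have $|H_2h|^2=|v|^2-|y|^2$. Step 1 and (3.13) give
$$(1-o(1))|h|^2\le Cn\varepsilon+C\sqrt{n\varepsilon}\,|h|,$$
so $|h|=O(\sqrt{n\varepsilon})$.

Extend $h$ and $e$ by zero. The numbers $(n\sqrt\varepsilon)^{-1}\sum_th_te_{t+j}$, $j\in\mathbb Z$, are uniformly bounded. Along a subsequence they have limits $\chi_j$. By (ii) and Bessel's inequality, $\sum\chi_j^2<\infty$.

From $\theta_1h=(\phi_1-\theta_1)e$ we get $|(1-z)^rh|=O(\varepsilon\sqrt n)$. So the $r$-th difference in $j$ of $\sum_th_te_{t+j}$ is $O(n\varepsilon)$, where the $r$ boundary terms are controlled by (i). Thus $\chi_j$ is a polynomial in $j$. Being square summable, it vanishes.

Since $\Delta_j=O(\sqrt\varepsilon\rho^j)$, dominated convergence shows that the right side of (3.13) is $o(n\varepsilon)$. Combining this with (3.11) and (3.12),
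$$|f|^2+|\xi|^2=O(\varepsilon),\qquad W\ge n(|f|^2+|\xi|^2)-o(n\varepsilon). \tag{3.14}$$

*Step 3: a determinant inequality.* Summing $Z(t+1)Z(t+1)^T$ over $t\le n$ gives, with $w=b+Af$,
$$I+\xi\xi^T=A(I-ff^T)A^T+ww^T. \tag{3.15}$$
In particular, $A$ is bounded. In a unitary Schur basis, $A=\operatorname{diag}(\omega_j)+A_0$ with $A_0$ strictly triangular and $\omega_j=1+o(\varepsilon)$. The trace of (3.15) gives $\|A_0\|_F^2+|w|^2=O(\varepsilon)$. Then (3.15) gives $A_0+A_0^*=O(\varepsilon)$, so $A_0=O(\varepsilon)$.

Along a subsequence, $(A-I)/\varepsilon$ converges to a real nilpotent matrix $G$. The vectors $f,b,\xi,w$, divided by $\sqrt\varepsilon$, converge too, and we denote their limits by the same letters. Then
$$w=b+f,\qquad G+G^T=\xi\xi^T+ff^T-ww^T,\qquad\varepsilon^{-r}|\phi_1(1)|\to|\det(G+bf^T)|.$$
Choose a real orthonormal basis in which $G$ is strictly lower triangular. The diagonal entries give $w_j^2=\xi_j^2+f_j^2$. The subdiagonal entries and the Cauchy–Schwarz inequality give $|G_{j+1,j}|\le2|w_jw_{j+1}|$. Also $|b_1|\le2|w_1|$ and $|f_r|\le|w_r|$. Hence
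$$|\det(G+bf^T)|=|b_1f_r|\prod_{j<r}|G_{j+1,j}|\le\prod_{j=1}^r2w_j^2\le\Big(\frac2r\big(|f|^2+|\xi|^2\big)\Big)^r .$$
Together with (3.14), this proves the lemma. ∎

*Proof of Proposition 3.1.* **Upper bound.** Take $\lambda$ arbitrarily large in Lemma 3.1(b), and consider regular samples with $\|\hat\pi-\pi_0\|_\tau\ge D$. If $r_0<r$, Lemma 3.2 shows that there are none for large $n$.

If $r_0=r$, they satisfy $W\ge(2\Lambda_0(D)-o(1))n\varepsilon$ uniformly. Indeed, a sequence violating this by a fixed margin would have a subsequence contradicting (3.7) and Lemma 3.3. Now apply Lemma 3.1(a).

**Lower bound.** We may assume $r_0=r$ and $M_0=|\pi_0(1)|$. We use the equality case of Step 3 with $\xi=0$. This case is a form of the classical minimum integral-square-error problem of control theory, where Lyapunov identities are a standard tool (cf. [12]).

Let $f_j=2^{-1/2}$, $w_j=(-1)^jf_j$ and $b=w-f$. Let $G$ be the strictly lower triangular part of $ff^T-ww^T$, and put $F=G+bf^T$. Then
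$$F+F^T=-bb^T,\qquad|\det F|=1.$$
If $Fu=su$ with $u\ne0$, then $2|u|^2\operatorname{Re}s=-|b^Tu|^2$. If $\operatorname{Re}s=0$, then $b^Tu=0$ and $G^Tu=-su$. This forces $s=0$, which is impossible. So all eigenvalues of $F$ have negative real part, and
$$\int_0^\infty \exp(tF)\,bb^T\exp(tF^T)\,dt=I.$$

Fix $\lambda>(\gamma_rD/M_0)^{1/r}$. Put $F_\varepsilon=I+\lambda\varepsilon F$ and
$$\phi_*(z)=\det(I-zF_\varepsilon),\qquad\Psi=\frac{(1-z)^r}{\phi_*},\qquad\pi_*=\frac{\pi_0}\Psi .$$
The ratio $\pi_*$ is admissible, and for large $n$ the polynomial $\phi_*$ has no zeros in $|z|\le1$. It has the form (3.6) with $\phi_*(1)=(\lambda\varepsilon)^r$. The computation (3.9)–(3.10) gives
$$\|\pi_*-\pi_0\|_\tau\to M_0\lambda^r/\gamma_r>D,\qquad S(\pi_*)=O(1).$$
Since $G$ is nilpotent, $\Psi=1+\lambda\varepsilon zf^T(I-zF_\varepsilon)^{-1}b$. By convergence of Riemann sums,
$$\|\Psi\|_2^2-1=(\lambda\varepsilon)^2\sum_{t\ge0}(f^TF_\varepsilon^tb)^2\sim\lambda\varepsilon|f|^2=\frac{r\lambda\varepsilon}2 .$$

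Let $Q$ be the law of $x=\pi_*^{-1}\eta$, where $\eta\sim N(0,I_n)$. Choose $\varepsilon'$ with $(\log n)/n\ll\varepsilon'\ll1/\tau$. Lemma 3.1(b), applied with $\pi_*$, $\varepsilon'$ and $R=0$, shows that $H=\hat\pi/\pi_*$ satisfies $J(H)=o(1/\tau)$ with $Q$-probability tending to one. Factor
$$H(z)=\prod_i\frac{|z_i|}{z_i}\,\frac{z_i-z}{1-\bar z_iz}\;\exp\int\frac{\zeta+z}{\zeta-z}\log|H(\zeta)|\,d\mu(\zeta).$$
For $|z|=1-1/\tau$, the kernel has supremum at most $2\tau$ and $L^2$ norm $O(\sqrt\tau)$. Split the integral according to whether $|\log|H||$ exceeds $1$. By (3.2), both parts are $o(1)$. The $i$-th Blaschke factor differs from $1$ by at most $2\tau(1-|z_i|)$, and these bounds sum to $o(1)$ by (3.2).

Thus $H\to1$ uniformly on $|z|=1-1/\tau$, and $\|\hat\pi-\pi_*\|_\tau^2\le16S(\pi_*(H-1))\to0$. So the event $\mathcal E=\{\|\hat\pi-\pi_0\|_\tau\ge D\}$ has $Q(\mathcal E)\to1$.

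By (3.1), the $P$-density of $e$ is at least a positive constant times the standard normal density. Under $Q$ we have $e=\Psi\eta$, and this map has unit Jacobian. The Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(Q\|P)\le\frac n2(\|\Psi\|_2^2-1)+C=\Big(\frac{r\lambda}4+o(1)\Big)n\varepsilon .$$
By the data-processing inequality,
$$Q(\mathcal E)\log\frac1{P(\mathcal E)}\le\mathrm{KL}(Q\|P)+\log2. \tag{3.16}$$
Let $\lambda$ decrease to $(\gamma_rD/M_0)^{1/r}$. ∎

### 3.2. The error probability of Algorithm 1

**Theorem 3.1.** *In the setting of Section 2, let $r\ge1$, $\tau_n\to\infty$ and $\tau_n=o(n/\log n)$. Then*
$$\lim_{n\to\infty}\frac{\tau_n^{\,1-1/(2r)}}n\log P_{\rm err}=-\Lambda,\qquad\Lambda=\frac r4\left(\frac{(r-1)!\sqrt{2r-1}\;\delta}M\right)^{1/r}.$$
*The upper bound on $P_{\rm err}$ holds whenever $\tau_n\to\infty$ and $\tau_n\le n$. For $\tau_n=n$ we have $P_{\rm err}=\exp(-n^{1/(2r)+o(1)})$.*

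*Proof.* For $i\in\mathcal G_k$ put $D_i=\|\hat\pi_i-\pi^{(k)}\|_\tau$. We define regularity with $\lambda$ in Lemma 3.1(b) so large that irregular samples are negligible in the estimates below. By Lemma 3.2(a), regular fits converge coefficientwise, uniformly over regular samples.

*Upper bound.* If all samples are regular, all distances between different clusters are at least $\delta-o(1)$. The algorithm succeeds whenever every distance within a cluster is smaller than every distance between clusters. So an error forces $D_i+D_j\ge\delta-o(1)$ for some $i\ne j$.

Fix an integer $\ell>3$. For large $n$, an error then gives $D_i\ge a\delta/\ell$ and $D_j\ge b\delta/\ell$ for some nonnegative integers with $a+b=\ell-3$. Independence, Proposition 3.1 and the inequality $a^{1/r}+b^{1/r}\ge(a+b)^{1/r}$ give
$$\limsup\frac1{n\varepsilon}\log P_{\rm err}\le-\Lambda(1-3/\ell)^{1/r}.$$
Let $\ell\to\infty$.

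*Lower bound.* Choose a cluster $k$ with $r_k=r$ that attains $M$. Fix $i_0\in\mathcal G_k$ and $D>\delta$. Consider the event that sample $i_0$ is regular with $D_{i_0}\ge D$, while all other $D_i$ are below a sequence tending to zero slowly enough. By Proposition 3.1 and independence, its probability is
$$\exp\big\{-\big(\Lambda(D/\delta)^{1/r}+o(1)\big)n\varepsilon\big\}.$$
We show that the algorithm fails on this event for large $n$.

By coefficientwise convergence, there are $j_n\to\infty$ with $\|\hat\pi_{i_0}-\pi^{(k)}\|_{j_n}\to0$. On the lags between $j_n$ and $\tau$, all true filters and all other fits have norm $o(1)$. So $i_0$ is at distance at least $D-o(1)$ from every other sample.

Suppose the output is $\mathcal G$. Then each true cluster contains one centre. Under the farthest-point rule, the distance from any sample to the set of centres is at most the least distance between two centres. Take two clusters at distance $\delta$. There are two cases.

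- If neither of their centres is $i_0$, every sample is within $\delta+o(1)$ of a centre. Then $i_0$ must itself be a centre, and every other member of $\mathcal G_k$ is within $\delta+o(1)$ of a different centre.
- If one of their centres is $i_0$, every other member of $\mathcal G_k$ is within $\delta+o(1)$ of the other centre.

In both cases, the first remaining member of $\mathcal G_k$ to be assigned is nearer to a foreign centre than to $i_0$. It is misassigned, a contradiction. Let $D\downarrow\delta$.

*The case $\tau_n=n$.* Apply the lower bound of Proposition 3.1 to sample $i_0$ with the lag $\tau'=\lfloor n/\log^2n\rfloor$, and use $\|\cdot\|_n\ge\|\cdot\|_{\tau'}$. The other $D_i$ still tend to zero in probability, by the upper bound of Proposition 3.1. The same argument gives $-\log P_{\rm err}\le Cn^{1/(2r)}\log^2n$. The upper bound gives $-\log P_{\rm err}\ge(\Lambda-o(1))n^{1/(2r)}$. ∎

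For example, if $p_{\max}=q_{\max}=1$ and one cluster is white noise, then $\log P_{\rm err}\sim-\delta n/(4\sqrt{\tau_n})$ in the range $1\ll\tau_n\ll n/\log n$. The error probabilities in Theorem 3.1 are summable in $n$, so in this setting Algorithm 1 is also strongly consistent.

The last theorem shows that the exponential rate is lost because the whole Piccolo distance is being estimated, whichever consistent estimator of the coefficients is used.

**Theorem 3.2.** *Assume the setting of Section 2.*

*(a) Let $r\ge1$. Let $\tilde\pi_n(x)\in\ell^2$ be any estimator such that $\|\tilde\pi_n-\pi\|_2\to0$ in probability for every causal invertible Gaussian ARMA process within the order bounds. If Algorithm 1 uses the distances $\|\tilde\pi_n(\mathbf x_i)-\tilde\pi_n(\mathbf x_j)\|_2$, then $n^{-1}\log P_{\rm err}\to0$.*

*(b) For the fit (2.1), suppose that $\tau\ge d$ is fixed, or that $r=0$ and $\tau_n\ge d$ is arbitrary. Then $\limsup n^{-1}\log P_{\rm err}<0$.*

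*Proof.* (a) Choose $k$ with $r_k\ge1$ and fix $a\in(0,1)$. For $b\in(a,1)$ put
$$\Psi=\frac{1-bz}{1-az},\qquad\pi'=\frac{\pi^{(k)}}\Psi .$$
Then $\|\Psi\|_2^2-1\le1-a$, while $\|\pi'\|_2\to\infty$ as $b\uparrow1$. Fix $b$ so that $\pi'$ is farther from every $\pi^{(l)}$ than any two of the $\pi^{(l)}$ are from each other.

Let $Q$ be the law of the data when one sample of $\mathcal G_k$ is replaced by a stationary process with filter $\pi'$ and the same innovation variance. With $Q$-probability tending to one, this sample becomes the first or second centre and stays alone in its cluster. The output then differs from $\mathcal G$.

Normalize the innovation variance of this sample $x$ to one. Under $Q$, the vector $e=\pi^{(k)}x$ has $E|e|^2=n\|\Psi\|_2^2+o(n)$. Its successive conditional variances are at least $1$, so its entropy is at least that of $N(0,I_n)$. As before,
$$\mathrm{KL}(Q\|P)\le n(1-a)/2+o(n).$$
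Apply (3.16) and let $a\uparrow1$.

(b) The numerator of $\pi^{(k)}-\pi^{(l)}$ is a nonzero polynomial of degree at most $d$. So distinct true filters differ at some lag at most $d$.

Take any sequence $\varepsilon\to0$ with $n\varepsilon/\log n\to\infty$. By Lemma 3.2(a), for large $n$ the algorithm succeeds whenever all samples are regular. By Lemma 3.1(b), $P_{\rm err}\le N\exp(-n\varepsilon)$ for large $n$. This holds however slowly $\varepsilon$ tends to zero, which proves the claim. ∎

**Remark.** The proof of (b) also gives an exponential rate for every $\tau_n\geq d$ if the zeros of $\hat\theta$ are confined to a known region $|z|\ge R_0>1$ that contains the true zeros. The absence of such a margin is therefore essential in Theorem 3.1. We do not determine the exact constant when $\tau_n$ is of order $n/\log n$ or larger, or when $\hat\phi$ is constrained to be causal.
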